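# When Variational Equilibria Are Pareto Dominated by Other Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game with shared constraints often has a continuum of generalized Nash equilibria (GNEs), and the one usually computed is the variational equilibrium. We ask when all players strictly prefer another GNE to it. Take any twice continuously differentiable convex game with polyhedral individual constraints, and perturb the players' own costs and the affine part of the shared constraints, leaving the externalities unchanged. We prove that, for almost all perturbations, every variational equilibrium that meets a dimension count and a nonzero-externality condition is strictly Pareto dominated by nearby GNEs. For an interior equilibrium of $N$ players with at least two variables each and $n$ in all, the conditions say that between $2$ and $n-N$ shared constraints are active and that the net marginal externality is not zero. For fixed separable constraints and regular equilibria, we give a sharp partition criterion for domination under almost every small uniform resource fee. In networked Cournot markets with affine prices and quadratic costs, domination holds for almost all marginal costs and capacities whenever the graph of firms and congested markets is connected and contains a cycle.

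**Key words.** Generalized Nash equilibrium, variational equilibrium, normalized equilibrium, Pareto domination, price-directed parametrization, subspace arrangement.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players minimize their own costs while drawing on common resources [4, 13]. Among the equilibria, the *variational equilibrium* is singled out by the requirement that all players attach the same multipliers to the shared constraints. It is obtained from one variational inequality (VI) [3], it has been justified as a refinement [9], and it is the usual target of algorithms; see, e.g., [16].

Nabetani, Tseng and Fukushima [11] argued that this choice can miss important equilibria, and they introduced price-directed and resource-directed families of VIs to find the others; see also [5]. Their main evidence came from an electricity market. In 45 of the 66 GNEs they computed, one firm did better than at the variational equilibrium while the other was indifferent. Is this an accident of the example, or is the variational equilibrium typically inferior, for everyone, to another equilibrium of the same game?

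Earlier efficiency results do not settle this question. Dubey [2] showed that Nash equilibria are generically inefficient among all strategy profiles, but the dominating profile need not be an equilibrium. Kulkarni [8] compared GNEs and variational equilibria with the social optimum for one shared resource. Hall, Nax and Bolognani [7] questioned the fairness of the variational equilibrium and selected GNEs by welfare criteria. Closest in spirit is the theorem of Geanakoplos and Polemarchakis [6] that competitive equilibria of almost every economy with separable externalities can be Pareto improved by taxes. In [2] and [6], the effects of the agents on one another are among the perturbed data. Such results do not apply to a structured class, such as Cournot games, in which these effects are prescribed.

In this paper the externalities are fixed and arbitrary, except in the last result below. The dominating point is itself a GNE, and no side payments are made. Throughout, the game is smooth and convex, and the individual constraints are polyhedral.

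- Theorem 3.2 is the main result. For almost all own-cost terms and affine perturbations of the shared constraints, a variational equilibrium is strictly dominated by another GNE under three conditions. No player is at a vertex of its individual strategy set, a dimension count holds, and some player with two free directions exerts a nonzero net externality along its free directions. Monotonicity is not required.
- For real analytic games with positive definite Jacobian and at least two variables per player, this gives an all-or-nothing law (Corollary 3.2). Either the variational equilibrium always minimizes total cost, or it is strictly dominated for almost all data for which it is interior and has between $2$ and $n-N$ active constraints.
- Theorem 3.3 treats fixed separable constraints, where only a uniform fee on the resources is perturbed. It gives a criterion for a regular variational equilibrium to be dominated. This criterion is the best possible in terms of the constraints and the total cost. Theorem 4.1 applies it to networked Cournot markets.
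- If linear externalities are perturbed as well, then Rosen's weights do not help (Theorem 3.4). For almost all data, every regular normalized equilibrium with at least three active resources, all of which every player can vary independently, is strictly dominated.

Passing to a nearby GNE reallocates scarce resources, and a player who gives up a resource pays its shadow price at first order. With two or more resources, the players can compensate one another in kind. The difficulty is that the compensating trades have externalities of their own, which we are not allowed to perturb. We reduce the question to the rank of a matrix that is affine in the shadow prices, and we determine when this rank is forced to be full.

Section 2 fixes the model. Section 3 contains the general results and shows how one price-directed VI produces a dominating GNE. Section 4 treats Cournot markets and the size of the gain, and Section 5 discusses limitations.

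We write $N_C(x)$ for the normal cone of a convex set $C$ at $x$, $\operatorname{ri}$ for relative interior, and $JF$ for the Jacobian of $F$. Positive definite matrices need not be symmetric. A linear map $H$ is *nonsingular on* a subspace $U$ if $u\in U$ and $Hu\perp U$ imply $u=0$. "Null" and "almost all" refer to Lebesgue measure. Vectors indexed by a subset $K$ of the constraints are extended by zero when needed.

## 2 Problem Formulation and Assumptions

There are $N\ge2$ players. Player $\nu$ chooses $x_\nu\in\Re^{n_\nu}$. We put $x=(x_\nu)_{\nu=1}^N\in\Re^n$ and write $x_{-\nu}$ for the rivals' strategies. A GNE is a vector $x$ such that each $x_\nu$ solves

$$\text{minimize}_{x_\nu}\ \ \theta_\nu(x_\nu,x_{-\nu})\quad\text{subject to}\quad x_\nu\in X_\nu,\ \ g(x_\nu,x_{-\nu})\le0,$$

where $g:\Re^n\to\Re^m$. The following assumption is in force throughout.

**Assumption A.** *Each $X_\nu$ is a nonempty polyhedron. The functions $\theta_\nu$ and $g_i$ are twice continuously differentiable on $\Re^n$, each $\theta_\nu(\cdot,x_{-\nu})$ is convex, and each $g_i$ is convex.*

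Let $C:=\prod_\nu X_\nu$ and $X:=\{x\in C\mid g(x)\le0\}$. Following [11], for $\omega=(\omega_\nu)_{\nu=1}^N\in\Re^{Nm}$ let

$$F^\omega(x):=\big(\nabla_{x_\nu}\theta_\nu(x)+\nabla_{x_\nu}g(x)\,\omega_\nu\big)_{\nu=1}^N,\qquad F:=F^0 .$$

A point $x\in C$ is a GNE if, for some $\lambda\in\Re^{Nm}$, it satisfies the Karush-Kuhn-Tucker (KKT) condition

$$-F^\lambda(x)\in N_C(x),\qquad 0\le\lambda_\nu\perp g(x)\le0,\quad \nu=1,\dots,N.\tag{1}$$

The problem $\mathrm{VI}(F^\omega,X)$ asks for $x\in X$ with $-F^\omega(x)\in N_X(x)$. A *variational equilibrium* (VE) is a solution of $\mathrm{VI}(F,X)$. Under Slater's condition, this is equivalent to (1) with $\lambda_1=\dots=\lambda_N=:\pi$. A *normalized equilibrium* [13] satisfies (1) with $\lambda_\nu=a_\nu\pi$ for some scalars $a_\nu>0$.

We say that $x$ *strictly dominates* $\bar x$ if $\theta_\nu(x)<\theta_\nu(\bar x)$ for all $\nu$. The *net externality* is $E=(E_\nu)_{\nu=1}^N$, where

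$$E_\nu(x):=\sum_{\nu'\ne\nu}\nabla_{x_\nu}\theta_{\nu'}(x).$$

Thus $F+E$ is the gradient of the total cost $\sum_\nu\theta_\nu$.

We attach the following data to a solution $(x,\lambda)$ of (1).

- The active set is $K:=\{i\mid g_i(x)=0\}$, and $k:=|K|$.
- The smallest face of $C$ containing $x$ is $\Phi$, and $T=\prod_\nu T_\nu$ is the linear space parallel to it. The number of *free directions* of player $\nu$ is $\tau_\nu:=\dim T_\nu$. The cone $N_C$ is constant on $\operatorname{ri}\Phi$ and spans $T^\perp$.
- The map $A_\nu:T_\nu\to\Re^K$ is the derivative of $g_K$ with respect to $x_\nu$. We put $Av:=\sum_\nu A_\nu v_\nu$ and $L_\nu:=A_\nu T_\nu$.
- The map $H:T\to T$ is $JF^\lambda(x)$ followed by orthogonal projection onto $T$.

**Definition 2.1.** *The pair $(x,\lambda)$ is regular if*

*(R1) $\lambda_{\nu,i}>0$ for all $\nu$ and all $i\in K$, and $-F^\lambda(x)\in\operatorname{ri}N_C(x)$;*

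*(R2) $A$ maps $T$ onto $\Re^K$;*

*(R3) $H$ is nonsingular on $\ker A$ and on $\prod_\nu\ker A_\nu$.*

A VE or a normalized equilibrium is called regular if it is regular with multipliers of the corresponding form. At a VE where $JF$ is positive definite, so is $H$, because $g$ is convex. Condition (R3) is then automatic.

The space of first-order *reallocations* of the active resources is

$$Y:=\Big\{y\in\prod_\nu L_\nu\ \Big|\ \sum_\nu y_\nu=0\Big\}.$$

Under (R2), its dimension is $d:=\sum_\nu\dim L_\nu-k$.

## 3 Domination of Variational Equilibria

We begin with an example of the phenomenon.

**Example 1.** Two firms sell in two markets. Total sales $D_j$ in market $j$ obey the shared constraint $D_j\le3$, and the price is $6-D_j$. Firm $\nu$ has unit cost $0$ in its home market $\nu$ and $1$ in the other. At the VE, each firm sells $2$ at home and $1$ abroad and earns $8$, and $\pi=(1,1)$.

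For $0<\varepsilon\le1$, let each firm sell $2+\varepsilon$ at home and $1-\varepsilon$ abroad. This is a GNE, with multipliers $1-\varepsilon$ at home and $1+\varepsilon$ abroad. Each firm earns $8+\varepsilon$.

### 3.1 Equilibria Near a Regular Equilibrium

The first proposition is a standard sensitivity argument; compare the local structure theory in [1]. Define

$$V:=\{v\in\ker A\mid (Hv)_\nu\in\operatorname{range}A_\nu^T,\ \nu=1,\dots,N\}.\tag{2}$$

**Proposition 3.1.** *Let $(\bar x,\lambda)$ be regular.*

*(a) The map $v\mapsto(A_\nu v_\nu)_{\nu=1}^N$ is an isomorphism from $V$ onto $Y$.*

*(b) There are continuously differentiable maps $x(\omega)\in\Re^n$ and $\mu(\omega)\in\Re^K$, defined for small $\omega\in(\Re^K)^N$, such that $x(0)=\bar x$, $\mu(0)=0$, and $x(\omega)$ satisfies (1) with multipliers $\lambda_\nu+\omega_\nu+\mu(\omega)$. The derivative of $x(\cdot)$ at $0$ has range $V$. It sends $\omega$ to the vector $v$ in the unique solution $(v,\mu)\in T\times\Re^K$ of*

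$$Hv+A^T\mu=-(A_\nu^T\omega_\nu)_{\nu=1}^N,\qquad Av=0.\tag{3}$$

*Proof.* (a) Let $U:=\prod_\nu\ker A_\nu$. The range condition in (2) says that $Hv\perp U$. Given $y\in Y$, the solutions of $A_\nu v_\nu=y_\nu$, $\nu=1,\dots,N$, form a coset of $U$ inside $\ker A$. By (R3), exactly one of them satisfies $Hv\perp U$.

(b) For $(x,\mu)\in(\bar x+T)\times\Re^K$, consider the equations $g_K(x)=0$ and $F^{\lambda'}(x)\perp T$, where $\lambda'_\nu=\lambda_\nu+\omega_\nu+\mu$. Their linearization is (3), which is nonsingular by (R2) and (R3). The implicit function theorem gives $x(\omega)$ and $\mu(\omega)$.

For small $\omega$, the point $x(\omega)$ lies in $\operatorname{ri}\Phi$ and the inactive constraints stay inactive. By (R1), the multipliers stay positive on $K$ and $-F^{\lambda'}(x(\omega))$ stays in the normal cone. Hence (1) holds. Every solution of (3) has $v\in V$, and every $v\in V$ solves (3) with $\mu=0$ for some $\omega$. $\square$

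From now on we identify $v\in V$ with its image $y\in Y$. By (1), the derivative of player $\nu$'s cost along these equilibria is

$$\ell_\nu(y):=\langle\nabla\theta_\nu(\bar x),v\rangle=\langle\nabla_{x_{-\nu}}\theta_\nu(\bar x),v_{-\nu}\rangle-\langle\lambda_\nu,y_\nu\rangle.\tag{4}$$

At a VE, the derivative of the total cost is therefore

$$s(y):=\sum_\nu\ell_\nu(y)=\langle E(\bar x),v\rangle.\tag{5}$$

We say that a regular equilibrium has *full cost rank* if $\ell_1,\dots,\ell_N$ are linearly independent. This requires $d\ge N$.

**Corollary 3.1.** *Suppose that $\bar x$ has full cost rank. Then the cost vectors of the GNEs in any neighborhood of $\bar x$ fill a neighborhood of $(\theta_\nu(\bar x))_{\nu=1}^N$ in $\Re^N$. In particular, $\bar x$ is strictly dominated by GNEs arbitrarily close to it.*

*If $\bar x$ is a VE, one can find $\omega\ge0$ by linear algebra such that, for all small $\varepsilon>0$, $\mathrm{VI}(F^{\varepsilon\omega},X)$ has a solution $x^\varepsilon$ that is a GNE and satisfies*

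$$\theta_\nu(x^\varepsilon)=\theta_\nu(\bar x)-\varepsilon+o(\varepsilon),\qquad\nu=1,\dots,N.$$

*Proof.* The map $\omega\mapsto(\theta_\nu(x(\omega)))_{\nu=1}^N$ is a submersion at $0$, which gives the first part. For the second, choose $\omega$ such that the solution of (3) has $\ell_\nu=-1$ for all $\nu$. Subtract the componentwise minimum of $\omega_1,\dots,\omega_N$ from each of them. This changes $\mu$ in (3) but not $v$. The point $x^\varepsilon:=x(\varepsilon\omega)$ satisfies the KKT condition of $\mathrm{VI}(F^{\varepsilon\omega},X)$ with multiplier $\pi+\mu(\varepsilon\omega)$. $\square$

If $F$ is strictly monotone and $g$ is separable, then $F^{\varepsilon\omega}$ is strictly monotone [11, Proposition 3.1]. In that case $x^\varepsilon$ is the only solution of this VI.

### 3.2 Linked Coalitions

This subsection is purely algebraic, and $L_1,\dots,L_N$ may be any subspaces of $\Re^k$. For a nonempty coalition $S\subseteq\{1,\dots,N\}$, put

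$$L_S:=\sum_{\nu\in S}L_\nu,\qquad Y_S:=\{y\in Y\mid y_\nu=0\ \ \forall\nu\notin S\}.$$

For a partition $\mathcal P$ of $S$, the reallocations between its blocks form the space

$$Y(\mathcal P):=\Big\{u\in\prod_{R\in\mathcal P}L_R\ \Big|\ \sum_Ru_R=0\Big\},\qquad \delta(\mathcal P):=\dim Y(\mathcal P)=\sum_{R\in\mathcal P}\dim L_R-\dim L_S .$$

Taking block sums $u_R=\sum_{\nu\in R}y_\nu$ maps $Y_S$ onto $Y(\mathcal P)$, with kernel $\bigoplus_{R\in\mathcal P}Y_R$.

**Definition 3.1.** *A coalition $S$ is linked if $\delta(\mathcal P)\ge|\mathcal P|-1$ for every partition $\mathcal P$ of $S$. It is doubly linked if $|S|\ge2$ and $\delta(\mathcal P)\ge|\mathcal P|$ for every partition with at least two blocks. A linear functional $s$ on $Y$ satisfies condition (L) if the set of all players is linked and $s$ is not identically zero on $Y_S$ for some doubly linked $S$.*

For example, two players are doubly linked exactly when their subspaces meet in dimension at least two.

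Partition inequalities of this kind come from Lovász's theorem on generic hyperplane sections of a family of subspaces [10]; see also [12]. The case $s=0$ of the next lemma is essentially a case of that theorem. We also need $s\neq0$, and we prove both cases directly.

**Lemma 3.1.** *Let $s$ be a linear functional on $Y_S$. Let $\rho_\nu$, $\nu\in S$, be continuously differentiable functions on a nonempty open set $O\subseteq\Re^k$ such that*

$$\sum_{\nu\in S}\rho_\nu(t)\langle t,y_\nu\rangle=s(y)\qquad\forall t\in O,\ y\in Y_S.\tag{6}$$

*Suppose that $S$ is doubly linked, or that $S$ is linked and $s=0$. Then all the functions $\rho_\nu$ coincide, and $s=0$.*

*Proof.* Suppose they do not coincide. Choose $t_0\in O$ at which the number $p\ge2$ of distinct values among the $\rho_\nu(t_0)$ is largest. Let $\mathcal P$ group the players by these values. Near $t_0$, different blocks keep different values, so by maximality no block splits. Hence $\rho_\nu=\rho_R$ near $t_0$ for all $\nu\in R$, and differentiating (6) gives

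$$\sum_{R\in\mathcal P}\big(\rho_R(t_0)\,u_R+\langle t_0,u_R\rangle\nabla\rho_R(t_0)\big)=0\qquad\forall u\in Y(\mathcal P).\tag{7}$$

Define $\Lambda:Y(\mathcal P)\to\Re^p$ by $\Lambda u:=(\langle t_0,u_R\rangle)_{R\in\mathcal P}$. If $u\in\ker\Lambda$, then (7) shows that $(\rho_R(t_0)u_R)_R$ lies in $Y(\mathcal P)$, and hence in $\ker\Lambda$. Iterating,

$$\sum_R\rho_R(t_0)^j\,u_R=0,\qquad j=0,\dots,p-1.$$

This Vandermonde system forces $u=0$. Thus $\Lambda$ is injective.

The range of $\Lambda$ is orthogonal to $(1,\dots,1)$, so $\delta(\mathcal P)\le p-1$ and $S$ is not doubly linked. If $s=0$, then by (6) the range is also orthogonal to the nonconstant vector $(\rho_R(t_0))_R$. So $\delta(\mathcal P)\le p-2$ and $S$ is not linked. In either case we have a contradiction.

The $\rho_\nu$ therefore coincide, and (6) with $\sum_\nu y_\nu=0$ gives $s=0$. $\square$

Lowering the common shadow price by $t$ changes (4) into

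$$\ell^t_\nu(y):=\ell_\nu(y)+\langle t,y_\nu\rangle,$$

and leaves the sum $s$ unchanged.

**Theorem 3.1.** *Let $s$ be a linear functional on $Y$.*

*(a) Suppose that $s$ satisfies (L), and let $\ell_1,\dots,\ell_N$ be any linear functionals with sum $s$. Then $\ell^t_1,\dots,\ell^t_N$ are linearly independent for all $t$ outside the zero set of a nonzero polynomial.*

*(b) Suppose that $s$ violates (L). Then there are linear functionals $\ell_1,\dots,\ell_N$ with sum $s$ such that, for every $t$ near $0$, some convex combination of $\ell^t_1,\dots,\ell^t_N$ is zero.*

*Proof.* (a) Consider the matrix with rows $\ell_\nu^t$. If one of its $N\times N$ minors is a nonzero polynomial in $t$, we are done. Otherwise its rows are dependent over the field of rational functions. Then there are polynomials $r_\nu(t)$, not all zero, with $\sum_\nu r_\nu(t)\ell^t_\nu=0$.

Let $h$ be their largest degree, and let $r'_\nu$ and $r''_\nu$ be the homogeneous parts of $r_\nu$ of degrees $h$ and $h-1$. (If $h=0$, then $r''_\nu=0$.) The terms of degree $h+1$ give

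$$\sum_\nu r'_\nu(t)\langle t,y_\nu\rangle=0\qquad\forall y\in Y.$$

Since the players are linked, Lemma 3.1 shows that all $r'_\nu$ equal one polynomial $\varphi$, which is nonzero. The terms of degree $h$ then give

$$\varphi(t)\,s(y)+\sum_\nu r''_\nu(t)\langle t,y_\nu\rangle=0\qquad\forall y\in Y.$$

On $\{\varphi\ne0\}$, the functions $\rho_\nu=-r''_\nu/\varphi$ satisfy (6) for every coalition. By Lemma 3.1, $s$ vanishes on $Y_S$ for every doubly linked $S$. This contradicts (L).

(b) Call a finite family in a vector space *surrounding* if $0$ is interior to its convex hull. In dimension $\delta\ge0$, such families exist of every size at least $\delta+1$. The property survives small perturbations and positive rescaling of the members. Every vector is a combination of the members with strictly positive coefficients, so the sum of the family can be prescribed. We regard functionals on $Y(\mathcal P)$ as functionals on $Y$ through block sums.

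First suppose that the players are not linked. Choose a partition with $\delta(\mathcal P)\le|\mathcal P|-2$, choose a block $R_0$, and let $\mathcal P':=\mathcal P\setminus\{R_0\}$. Take a surrounding family $(f_R)_{R\in\mathcal P'}$ in the dual of $Y(\mathcal P)$, and put $f_{R_0}:=s-\sum_{R\in\mathcal P'}f_R$.

Otherwise, $s$ vanishes on $Y_S$ for every doubly linked $S$. Among the partitions of all players with $\delta(\mathcal P)\le|\mathcal P|-1$, which include the trivial one, choose one with the most blocks. Refining a block by a partition $\mathcal Q$ adds $\delta(\mathcal Q)$ to $\delta(\mathcal P)$ and $|\mathcal Q|-1$ to $|\mathcal P|$. By maximality, each block is a singleton or is doubly linked. Hence $s$ vanishes on $\bigoplus_RY_R$ and is a functional on $Y(\mathcal P)$. Let $\mathcal P':=\mathcal P$, and take a surrounding family $(f_R)_{R\in\mathcal P}$ with sum $s$ in the dual of $Y(\mathcal P)$.

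In both cases put $\ell_\nu:=f_R/|R|$ for $\nu\in R$. For $R\in\mathcal P'$, the sum $\sum_{\nu\in R}\ell^t_\nu$ is the functional $u\mapsto f_R(u)+\langle t,u_R\rangle$ on $Y(\mathcal P)$. For small $t$, these functionals still have $0$ in their convex hull. Normalizing the resulting weights on the players proves the claim. $\square$

### 3.3 Domination for Almost All Data

Given a game satisfying Assumption A, let $G(\kappa,B,q,b)$ be the game with costs and shared constraints

$$\theta_\nu(x)+\tfrac{\kappa}{2}\|x_\nu\|^2+\langle q_\nu,x_\nu\rangle,\qquad g(x)+Bx\le b,$$

where $\kappa\ge0$, $B\in\Re^{m\times n}$, $q\in\Re^n$ and $b\in\Re^m$. None of these parameters changes the derivatives $\nabla_{x_{-\nu}}\theta_\nu$ or the net externality $E$.

The next lemma uses Sard's theorem in the manner of Spingarn and Rockafellar [14]. In it, $\zeta$ stands for one of three things: the pair $(\kappa,B)$ with $\kappa>0$; the matrix $B$ alone, with $\kappa=0$; or nothing, with $\kappa=0$ and $B=0$.

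**Lemma 3.2.** *For each face $\Phi$ of $C$ and each $K\subseteq\{1,\dots,m\}$, let $\mathcal N_{\Phi,K}$ be a null set of triples $(x,\pi,\zeta)$, where $x$ ranges over $\operatorname{ri}\Phi$ and $\pi$ over $\Re^K$. Then, for almost all $(\zeta,q,b)$, every VE $\bar x$ of $G(\kappa,B,q,b)$ has a multiplier $\pi$ satisfying (R1) and (R2), and $(\bar x,\pi,\zeta)\notin\mathcal N_{\Phi,K}$ for its face $\Phi$ and active set $K$.*

*Proof.* For each $\zeta$, the vectors $b$ with a nonempty feasible set form a convex set. Its boundary is null, and Slater's condition holds in its interior. So we may assume that multipliers exist.

Fix $\Phi$ and $K$. A VE with this face and active set satisfies

$$q=-F(x)-\kappa x-(\nabla g(x)+B^T)\pi-\eta,\qquad b=g(x)+Bx+\sigma,\tag{8}$$

where $x\in\operatorname{ri}\Phi$, $\eta\in N_C(x)\subseteq T^\perp$, $\pi\in\Re^K$, and the slack $\sigma$ is supported outside $K$. With $\eta$ ranging over $T^\perp$, these equations define a continuously differentiable map

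$$\Psi:(x,\eta,\pi,\sigma,\zeta)\mapsto(q,b,\zeta)$$

between spaces of equal dimension. Such a map sends null sets to null sets, and its critical values form a null set.

The points at which $A$ is not onto are critical for $\Psi$, as the components $(b_K,\zeta)$ show. The points at which some $\pi_i$ with $i\in K$ is zero, or $\eta$ is on the relative boundary of $N_C(x)$, or $(x,\pi,\zeta)\in\mathcal N_{\Phi,K}$, form a null set. There are only finitely many pairs $(\Phi,K)$. $\square$

**Theorem 3.2.** *For almost all $(\kappa,B,q,b)$ with $\kappa>0$, every VE $\bar x$ of $G(\kappa,B,q,b)$ is regular. Moreover, it has full cost rank, and hence is strictly dominated by another GNE, provided that*

*(i) $\tau_\nu\ge1$ for all $\nu$, and $\sum_\nu\min\{\tau_\nu,k\}\ge k+N$;*

*(ii) $E_\nu(\bar x)\notin T_\nu^\perp$ for some player $\nu$ with $\tau_\nu\ge2$.*

*If $JF$ is positive definite on $C$, the same holds with $\kappa=0$ for almost all $(B,q,b)$.*

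*Proof.* Fix $\Phi$, $K$, $x\in\operatorname{ri}\Phi$ and $\pi\in\Re^K_{++}$. By Lemma 3.2 and Fubini's theorem (the sets involved are Borel), it suffices to prove two claims for almost all $(\kappa,B)$ for which $A$ is onto. The first is that (R3) holds. The second is that, under (i) and (ii), the functionals (4) are independent on $V$.

Here $H=H_0+\kappa I$ with $H_0$ fixed, and the vectors $\nabla_{x_{-\nu}}\theta_\nu(x)$ are fixed. Also, $B\mapsto A$ is an affine map onto the space of linear maps from $T$ to $\Re^K$. We may therefore take $(\kappa,A)$ as the variable. For each $A$, (R3) fails for only finitely many $\kappa$, which proves the first claim.

For the second, compose the functionals (4) with the solution map $\omega\mapsto v$ of (3). The result is an $N\times Nk$ matrix whose entries are rational in $(\kappa,A)$, and independence means that it has rank $N$. It is thus enough to find *one* pair $(\kappa,A)$ at which (3) is nonsingular and the rank is $N$.

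Take $\kappa$ so large that $H$ is positive definite. Then (R3) holds and (3) is nonsingular whenever $A$ is onto. If $JF(x)$ is positive definite, this is already true for $\kappa=0$, and the whole proof runs with $\kappa=0$ fixed. We construct $A$ in three steps.

*Step 1: linkage.* Let $S:=\{\nu\mid\tau_\nu\ge2\}$ and $\tau_R:=\sum_{\nu\in R}\tau_\nu$. Condition (i) gives $k\ge2$ and $\sum_{\nu\in S}(\min\{\tau_\nu,k\}-1)\ge k$. Hence

$$|S|\ge2,\qquad \sum_{\nu\in S}(\tau_\nu-1)\ge k.\tag{9}$$

Call $A$ *general* if $\dim L_R=\min\{\tau_R,k\}$ for every coalition $R$. Almost all $A$ are general, and for them $L_S=\Re^K$. For a partition $\mathcal P$ of $S$, or of all the players, we then have

$$\delta(\mathcal P)-|\mathcal P|=\sum_{R\in\mathcal P}(\dim L_R-1)-k .$$

If no block has $\dim L_R=k$, the sum equals $\sum_R(\tau_R-1)$, which is at least $k$ by (9). Otherwise one block contributes $k-1$. Every other block contributes at least $0$, and at least $1$ if it is contained in $S$. Thus the set of all players is linked, and $S$ is doubly linked.

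*Step 2: the total cost is not stationary on $Y_S$.* Let $T_S:=\prod_{\nu\in S}T_\nu$, viewed as a subspace of $T$, and let $A_S$ be the restriction of $A$ to it. If $A$ is general and $\nu\notin S$, then $A_\nu$ is injective and $A_\nu^T$ is onto. So $Y_S$ corresponds to

$$V_S:=\{v\in T_S\mid A_Sv=0,\ (Hv)_\nu\in\operatorname{range}A_\nu^T\ \ \forall\nu\in S\}.$$

By (3) for the players in $S$, this is the range of a matrix that is rational in $A_S$ and is defined whenever $A_S$ is onto. We show that $E(x)\not\perp V_S$ for one such $A_S$. The same then holds for almost all $A_S$.

Choose $v\in T_S$ such that $\langle E(x),v\rangle\ne0$ and $\langle(Hv)_\nu,v_\nu\rangle\ne0$ for all $\nu\in S$. This is possible because, by (ii) and positive definiteness, each of these expressions is a nonzero polynomial in $v$. Since $|S|\ge2$, there are nonzero scalars $c_\nu$ with

$$\sum_{\nu\in S}c_\nu\langle(Hv)_\nu,v_\nu\rangle=0 .$$

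Take $(c_\nu(Hv)_\nu)_{\nu\in S}$ as the first row of $A_S$. It is nonzero and orthogonal to $v$. By (9), we can complete it to $k$ independent rows orthogonal to $v$. Then $v\in V_S$, as required.

By Steps 1 and 2, there is a general $A$ for which the functional (5) satisfies (L). Fix this $A$.

*Step 3: moving the price.* By Theorem 3.1(a), there is $\pi'\ne0$ such that the functionals (4), with $\pi'$ in place of $\pi$, are independent. Choose an invertible matrix $M$ with $M^T\pi=\pi'$. Replacing $A$ by $MA$ leaves the space (2) unchanged, and

$$\langle\pi,MA_\nu v_\nu\rangle=\langle\pi',A_\nu v_\nu\rangle .$$

Hence the rank is $N$ at $(\kappa,MA)$, with the original price $\pi$. $\square$

**Corollary 3.2.** *Suppose that $JF$ is positive definite on $C$ and that $n_\nu\ge2$ for all $\nu$. For almost all $(B,q,b)$, if $G(0,B,q,b)$ has a VE $\bar x$ in the interior of $C$ with $2\le k\le n-N$, then at least one of the following holds:*

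*(a) $E(\bar x)=0$, so that $\bar x$ is a KKT point for minimizing total cost over the whole feasible set;*

*(b) $\bar x$ is strictly dominated by another GNE.*

*If the costs are also real analytic, then either $E\equiv0$ and the VE minimizes total cost for all data, or (b) holds for almost all data with such a VE.*

*Proof.* If some $n_\nu\ge k$, then $\sum_\nu(\min\{n_\nu,k\}-1)\ge(k-1)+1$. Otherwise this sum is $n-N\ge k$. So (i) holds, and (ii) holds unless $E(\bar x)=0$.

If $E\equiv0$, then $F$ is the gradient of the total cost, which is convex on $C$, so the VE minimizes it. If $E$ is analytic and not identically zero, its zero set is null. Lemma 3.2 then excludes (a). $\square$

**Remark 3.1.** The second inequality in (i) is necessary for full cost rank, since $d\le\sum_\nu\min\{\tau_\nu,k\}-k$. With one constraint, domination itself can fail on an open set of data.

To see this, let $N=2$, $X_\nu=\Re^2$ and $\theta_\nu=\frac12\|x_\nu\|^2+\langle q_\nu,x_\nu\rangle+\langle e,x_{-\nu}\rangle$ with $e\ne0$. Impose $B_1x_1+B_2x_2\le b$, where $B_1,B_2\ne0$ and $-Bq>b$. The GNEs form a segment with the VE in its relative interior. Both costs are convex along this segment. For small $e$, their derivatives at the VE have opposite signs by (4), so no GNE dominates the VE. This persists under small changes of $(\kappa,B,q,b)$.

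### 3.4 Fixed Constraints

In network models the constraints have a prescribed pattern and should not be perturbed. In this subsection we use the separability assumption of [11].

**Assumption B.** *We have $g(x)=\sum_\nu g_\nu(x_\nu)$, where each $g_\nu:\Re^{n_\nu}\to\Re^m$ has convex, twice continuously differentiable components.*

The *game with fee $t$* has costs $\theta_\nu(x)+\langle t,g_\nu(x_\nu)\rangle$. The fee is the same for all players.

**Theorem 3.3.** *(a) Let $\bar x$ be a regular VE with multiplier $\pi$, and suppose that the functional (5) satisfies (L). Then $\bar x$ is a regular VE of the game with fee $t$ for every $t\in\Re^K$ with $0\le t<\pi_K$. For all such $t$ outside the zero set of a nonzero polynomial, it has full cost rank and is strictly dominated by another GNE of that game.*

*(b) Suppose that $g$ is affine and $JF$ is positive definite on $C$. For almost all $(q,b)$, any VE of $G(0,0,q,b)$ is regular, and it has full cost rank if (5) satisfies (L).*

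*(c) Conversely, let $A=(A_1,\dots,A_N)\in\Re^{k\times n}$ have rank $k\ge1$, and let $s$ be a functional on the corresponding space $Y$ that violates (L). Take $X_\nu=\Re^{n_\nu}$ and $g_\nu(x_\nu)=A_\nu x_\nu$. Then there are convex quadratic costs with $JF=I$ such that, for every fee $t$ near $0$, the origin is the unique VE, is regular, has total cost derivative $s$, and is not strictly dominated by any feasible point.*

*Proof.* (a) In the game with fee $t$, the map $F^\lambda$ for the common multiplier $\pi-t$ equals the original map for $\pi$. So $\bar x$ remains a regular VE with the same $H$ and $V$, and (4) becomes $\ell^t_\nu$. Apply Theorem 3.1(a) and Corollary 3.1.

(b) For fixed $\Phi$, $K$ and $x$, the objects $H$, $V$ and $s$ do not depend on $\pi$. If (L) holds, then by Theorem 3.1(a) full cost rank fails only for a null set of $\pi$. Apply Fubini's theorem and Lemma 3.2.

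(c) Take $\ell_1,\dots,\ell_N$ from Theorem 3.1(b). Since $y_\nu=-\sum_{\nu'\ne\nu}y_{\nu'}$ on $Y$, we can write $\ell_\nu(y)=\sum_{\nu'\ne\nu}\langle a_{\nu\nu'},y_{\nu'}\rangle$. With $\mathbf 1=(1,\dots,1)^T$ and $\gamma>1$, put

$$\theta_\nu(x):=\tfrac12\|x_\nu\|^2+\sum_{\nu'\ne\nu}\langle a_{\nu\nu'},A_{\nu'}x_{\nu'}\rangle-\gamma\langle\mathbf 1,Ax\rangle .$$

With a small fee $t$, we have $F(x)=x-A^T(\gamma\mathbf 1-t)$. So the origin is the unique VE, and it is regular with $\pi=\gamma\mathbf 1-t$. Its cost derivatives are $\ell^t_\nu$.

Choose convex weights $r$ with $\sum_\nu r_\nu\ell^t_\nu=0$. The linear function

$$x\mapsto\sum_\nu r_\nu\Big(\sum_{\nu'\ne\nu}\langle a_{\nu\nu'},A_{\nu'}x_{\nu'}\rangle+\langle t,A_\nu x_\nu\rangle\Big)$$

vanishes on $\ker A$, so it equals $\langle c,Ax\rangle$ for a unique $c$. This $c$ does not depend on $\gamma$, and it is bounded over all such $r$ and small $t$. Choose $\gamma$ so that always $c\le\gamma\mathbf 1$. At any point with $Ax\le0$, the $r$-weighted cost is then at least $\langle c-\gamma\mathbf 1,Ax\rangle\ge0$. Its value at the origin is $0$. $\square$

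### 3.5 Normalized Equilibria

One might hope to escape domination by reweighting the players. Let $G'(q,b,\xi)$ be the game $G(0,0,q,b)$ with $\langle\xi_\nu,x_{-\nu}\rangle$ added to player $\nu$'s cost. These terms do not change the set of GNEs. Since the externalities now vary, a dimension count in the style of [2, 6] is available.

**Theorem 3.4.** *Suppose that all $\theta_\nu$ and $g_i$ are three times continuously differentiable. For almost all $(q,b,\xi)$, every regular VE of $G'(q,b,\xi)$ with $d\ge N$, and every regular normalized equilibrium with $d\ge2N-1$, is strictly dominated by another GNE.*

*Proof.* Fix $\Phi$ and $K$, and write $\lambda_\nu=a_\nu\pi$ with $a_1=1$. As in (8), $(q,b)$ is a continuously differentiable function of $z=(x,\eta,\pi,\sigma,a)$, which has dimension $n+m+N-1$.

Let $z^0$ be regular with $d\ge2N-1$. By Proposition 3.1, there are $2N-1$ vectors $\omega^j$ whose solutions $v^j(z)$ of (3) are independent at $z^0$. These solutions are continuously differentiable near $z^0$. If $v\in V$ and $v_{-\nu}=0$, then $y=0$, and so $v=0$. Hence, for each $\nu$, the vectors $v^j_{-\nu}(z)$ are independent on a neighborhood of $z^0$. Countably many such neighborhoods cover all the points $z^0$ in question.

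Suppose that full cost rank fails at a regular $z$ in one of these neighborhoods. Then, for some $\nu$ and some $r\in\Re^N$ with $r_\nu=1$,

$$\sum_{\nu'}r_{\nu'}\Big(\big\langle\nabla_{x_{-\nu'}}\theta_{\nu'}(x)+\xi_{\nu'},\,v^j_{-\nu'}(z)\big\rangle-a_{\nu'}\big\langle\pi,A_{\nu'}v^j_{\nu'}(z)\big\rangle\Big)=0,\qquad j=1,\dots,2N-1 .$$

The derivative of this system with respect to $\xi_\nu$ has full row rank. Its solutions $(z,r,\xi)$ therefore form a manifold of dimension

$$(n+m+N-1)+(N-1)+\dim\xi-(2N-1)=n+m+\dim\xi-1 .$$

The image of this manifold in the space of $(q,b,\xi)$ is null. For VEs the weights $a$ are fixed, and $N$ equations give the same count. Corollary 3.1 completes the proof. $\square$

If every $L_\nu=\Re^K$, then $d=(N-1)k$, and the two thresholds become $k\ge2$ and $k\ge3$. Neither depends on the number of players.

## 4 Applications to Cournot Markets

### 4.1 Networked Markets

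We consider the networked Cournot model, a common benchmark for VE algorithms [16]. Firm $\nu$ serves a set of markets and sells $x_{\nu j}\in[0,u_{\nu j}]$ in each market $j$ of this set, where $0<u_{\nu j}\le\infty$. Total sales $D_j=\sum_\nu x_{\nu j}$ obey the shared constraints $D_j\le b_j$. The costs are

$$\theta_\nu(x)=c_\nu(x_\nu)+\langle q_\nu,x_\nu\rangle-\sum_j(\alpha_j-\beta_jD_j)\,x_{\nu j},\tag{10}$$

with $\beta_j>0$ and $c_\nu$ convex quadratic. The matrix $JF$ is constant and positive definite, since

$$\langle v,JFv\rangle\ge\sum_j\beta_j\Big(\big(\sum_\nu v_{\nu j}\big)^2+\sum_\nu v_{\nu j}^2\Big).$$

The *graph* of a VE $\bar x$ has as vertices all firms and all congested markets $j\in K$. It joins $\nu$ to $j$ when $0<\bar x_{\nu j}<u_{\nu j}$.

**Theorem 4.1.** *Fix all data other than $q$ and $b$. For almost all $(q,b)$, a VE with a connected graph has full cost rank if and only if the graph contains a cycle. In that case every firm earns strictly more at some other GNE, the same for all firms.*

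*Proof.* By Theorem 3.3(b), we may assume regularity. The space $L_\nu$ is spanned by the unit vectors of the markets adjacent to $\nu$. If the graph is a tree, it has $N+k-1$ edges. Then $d=N-1$, and the cost rank is not full.

Now suppose that the graph has a cycle. For a partition $\mathcal P$ of a coalition, form the simple bipartite graph between the blocks and the markets adjacent to them. Its number of edges minus its number of vertices is $\delta(\mathcal P)-|\mathcal P|$. For the coalition of all firms this graph is connected, so that coalition is linked.

Let $S$ consist of the firms on the cycle, and let $\mathcal P$ be a partition of $S$ with at least two blocks. The block graph is connected. If it were a tree, deleting a market on the path between two blocks would separate them. But the cycle keeps all firms of $S$ connected after any one market is deleted. Hence $\delta(\mathcal P)\ge|\mathcal P|$, and $S$ is doubly linked.

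Let $j$ be a market on the cycle, with neighbors $\nu$ and $\nu'$ on the cycle. Let $y\in Y_S$ transfer one unit of market $j$ from $\nu'$ to $\nu$. For fixed $\Phi$ and $K$, the corresponding $v\in V$ does not depend on $x$, and it has $v_{\nu j}=1$ and $v_{\nu'j}=-1$. We have $E_{\nu j}(x)=\beta_j(D_j-x_{\nu j})$. Raising $x_{\nu j}$ and lowering $x_{\nu'j}$ at unit rate is a move in $T$, and it changes $s(y)=\langle E(x),v\rangle$ at rate $-2\beta_j$.

So $s(y)=0$ only on a null subset of $\operatorname{ri}\Phi$. By Lemma 3.2, condition (L) holds for almost all $(q,b)$, and Theorem 3.3(b) applies. $\square$

### 4.2 The Size of the Gain

The preceding results are local. Distant equilibria can be better by a large factor. The upper bound below is a comparison with the cartel, of a known type; see [15]. Our point is that an equilibrium can attain it for every firm at once.

**Proposition 4.1.** *Consider the costs (10) with $c_\nu(0)=0$, and any convex shared constraints with $0\in X$. Total profit at any feasible point is at most $(N+3)/4$ times total profit at the VE. For every $N\ge2$, there is an instance with two linear shared constraints, with nonnegative coefficients, in which a GNE gives every firm $(N+3)/4$ times its positive profit at the VE.*

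*Proof.* Let $W:=-\sum_\nu\theta_\nu$ and $Q:=\sum_{\nu,j}\beta_j\bar x_{\nu j}^2$. The VI at $\bar x$ and the convexity of the $c_\nu$ give, for $x\in X$,

$$W(x)-W(\bar x)\le\sum_j\beta_j\Big((\bar D_j-D_j)D_j+\sum_\nu\bar x_{\nu j}x_{\nu j}\Big)-Q .$$

Taking $x=0$ gives $Q\le W(\bar x)$. The expression in the large parentheses is at most $\frac14(\bar D_j+\max_\nu\bar x_{\nu j})^2$. By the Cauchy–Schwarz inequality, this is at most $\frac{N+3}4\sum_\nu\bar x_{\nu j}^2$. Hence $W(x)\le W(\bar x)+\frac{N-1}4Q\le\frac{N+3}4W(\bar x)$.

For the instance, take $N$ markets with prices $N+3-D_j$ and no upper bounds on individual sales. Firm $\nu$ has unit cost $0$ in market $\nu$ and $1$ elsewhere. Split the firms into nonempty groups $I_1$ and $I_2$, and impose

$$\sum_{\nu\in I_i}x_{\nu\nu}+\frac1{2N}\sum_{\nu\notin I_i}\sum_{j\ne\nu}x_{\nu j}\le\frac{N+3}2\,|I_i|,\qquad i=1,2 .$$

Selling $2$ at home and $1$ in every other market is feasible and gives $F=0$. This is therefore the VE, and each firm earns $N+3$.

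Now let each firm sell only at home, in the monopoly quantity $(N+3)/2$. Each group exhausts its own constraint, so the other group cannot export. This point is a GNE, and each firm earns $(N+3)^2/4$. $\square$

**Example 2 (Electricity market).** The domination observed in [11, Example 5] was only weak. By Tables 4 and 5 there, at the VE all plants run at capacity and the prices satisfy $p_1-1=p_2=p_3$. These equations fix the prices on the whole face of $X$ containing the VE. Firm 2 uses the routes $2\to1$, $2\to2$, $3\to1$ and $3\to3$, all of which yield the same net price. Its profit is therefore constant on that face. The tie arises because the bound on price differences is exactly the shipping cost.

## 5 Concluding Remarks

The concern raised in [11] is generically justified, and in a stronger form than was observed there. Under the dimension and externality conditions of Theorem 3.2, and for almost all data, all players strictly prefer another equilibrium to the variational one. A price-directed VI produces such an equilibrium. Theorem 3.3 identifies the structure of shared resources that forces this conclusion.

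The results have limits. The theorems give no lower bound on the size of the local gain, and they concern the players' costs only, not the welfare of outsiders such as consumers. A player at a vertex of its individual strategy set is covered by Theorem 3.4 but not by Theorem 3.2. We also do not claim that the improving GNE is itself undominated. Computing an undominated GNE requires a comparison of different faces of $X$, and we leave this problem open.
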